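# Subcubic Trees Match Simple Paths: Least-cost Tours with Few Visits per Vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

The Constrained Least-cost Cycle (CLC) problem of O'Hara, Ramanujan and Damoulas asks for a cheapest simple cycle through a given origin whose weight lies in a range $[W_1,W_2]$. It has no approximation algorithm unless $\mathcal P=\mathcal{NP}$. We show that a few repeat visits remove this barrier on undirected graphs, without the triangle inequality.

For edge and vertex costs of arbitrary sign, we find in polynomial time a tree of maximum degree three that contains two given vertices and costs no more than any simple path between them. In particular, we find such a tree with at least as many vertices as a longest path. The degree bound is optimal unless $\mathcal P=\mathcal{NP}$.

We then give a polynomial-time approximation scheme for instances in which every edge has weight at most $\varepsilon W_1/300$ and at most $(W_2-W_1)/2$. It returns a tour with weight in $[W_1,W_2]$ that visits each vertex at most six times and costs at most $1+\varepsilon$ times the optimal simple cycle. Both results come from extending iterative relaxation to a linear program that chooses its own vertex set.

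## 1 Introduction

A runner in a polluted city wants a route that returns home, has roughly a chosen length, and minimises exposure. O'Hara, Ramanujan and Damoulas [16] model this with a graph whose edges carry a weight (distance) and a cost (pollution). Their Constrained Least-cost Tour (CLT) problem allows any closed walk. Their CLC problem requires a simple cycle.

Each version has a drawback. A cheap closed walk may spend almost all its length shuttling along one clean street, as the Déjà Vu heuristic of [16] does by design. A simple cycle avoids this, but even finding a feasible one is $\mathcal{NP}$-hard. We study the ground between them: can a tour that visits each junction a constant number of times compete with the best simple cycle?

Walking around a tree visits each vertex as often as its degree. We therefore look for a low-degree tree that is as good as an unknown simple path. Table 1 compares what is known.

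**Table 1.** Polynomial-time guarantees for a tree, compared with the best simple path.

| Source | Vertices to be covered | Cost ratio | Maximum degree |
|---|---|---|---|
| Fürer and Raghavachari [6] | given terminals | no costs | 3 |
| Singh and Lau [18] | all | 1 | 3 |
| Lau and Singh [14] | given terminals | 2 | 5 |
| Khandekar, Kortsarz and Nutov [12] | any $k$ terminals | no costs | $O(\sqrt{k\log k})$ |
| Tree packing [2, 4, 17] | chosen freely, with prizes | 1 | unbounded |
| Theorem 1 | chosen freely, with prizes | 1 | 3 |

Two lines of work are closest to ours. In the first, the vertices to be covered are given, and iterative relaxation controls the degrees [14, 18]. Lee, Kwak and An [15] obtain additive degree guarantees for tours in this setting.

In the second, the algorithm chooses the vertices but does not control the degrees. Chaudhuri et al. [5] showed that trees can compete with paths in this sense. The packing theorem of Bang-Jensen, Frank and Jackson [2] gives a polyhedral form of the comparison [4, 17].

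Combining the two features has been difficult. Kortsarz and Nutov [13] remark that iterative rounding does not seem to apply once the terminals must be selected. The published degree bounds that we know of for that setting grow with the size of the instance.

We make two contributions, both for undirected graphs.

- Theorem 1 finds a tree of maximum degree three that matches the best simple path under any linear objective. It follows that three visits per vertex suffice to match the best simple cycle under any single linear objective on the edges.
- Theorem 2 handles cost and weight together. When edges are short relative to $\varepsilon W_1$ and to the width of the range, six visits suffice for a weight-feasible tour within $1+\varepsilon$ of the CLC optimum.

Our algorithm follows the plan of Singh and Lau [18], with Jain's uncrossing [10] and a count in the style of Bansal, Khandekar and Nagarajan [3]. The new step is to group vertices into *classes* that the tight constraints force to appear together. When we drop the degree constraint of an optional vertex, we still require its class to have *average* degree two. This is strong enough to permit uncrossing. It also uses no net degrees of freedom, since each such class supplies one variable and one equation.

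Section 3 explains why some repetition is necessary, Section 4 develops the relaxation, and Section 5 gives the algorithms.

## 2 Problem definition

We are given a simple undirected graph $G$ on $n$ vertices, weights $w:E(G)\to\mathbb N$, costs $c:E(G)\to\mathbb N$, an origin $s$, and thresholds $0<W_1\le W_2$. Numbers are written in binary, and $w_{\max}$ is the largest edge weight. Weights and costs of walks and multigraphs are counted with multiplicity.

**Definition 1.** An *$r$-tour* is a closed walk from $s$ that visits every vertex at most $r$ times, where the start and the end count as one visit. A tour $\mathcal T$ is *weight-feasible* if $W_1\le w(\mathcal T)\le W_2$.

We write OPT for the least cost of a weight-feasible simple cycle through $s$. A tree is *subcubic* if its maximum degree is at most three.

**Observation 1.** *Suppose $W_2-W_1\ge 2w_{\max}$. Let $X$ be a connected multigraph of edges of $G$ that contains $s$, has maximum degree at most $r$, and has $w(X)\ge W_1/2$. Then we can find a weight-feasible $r$-tour of cost at most $2c(X)$.*

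*Proof.* Grow a connected part of $X$ from $s$, one edge at a time, until its weight first reaches $W_1/2$. Double its edges and take an Euler tour. The weight of this tour lies in $[W_1,W_1+2w_{\max}]$. ∎

For a vertex set $S$, let $E[S]$ be the edges inside $S$ and $\delta(S)$ the edges with exactly one end in $S$. For a vector $x$, we write $x(A)=\sum_{a\in A}x_a$.

## 3 $\mathcal{NP}$-hardness

The assumptions of our approximation scheme do not make CLC itself easy. The reduction in [16] still works with a wide range.

**Proposition 1.** *For every fixed $\varepsilon\in(0,1]$, it is $\mathcal{NP}$-hard to decide whether a weight-feasible simple cycle through $s$ exists, even if $w_{\max}\le\varepsilon W_1/300$ and $W_2=2W_1$.*

*Proof.* Take unit weights and $W_1=n\ge 300/\varepsilon$. The weight-feasible simple cycles are exactly the Hamiltonian cycles. ∎

Similarly, a tree of maximum degree two is a path, and the longest path has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$ [11]. Degree three is therefore the least with which we can hope to match a longest path.

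## 4 Relaxations

### 4.1 Tree and path relaxations

We place a variable $x_e$ on each edge and $y_v$ on each vertex. For $v\in S\subseteq V$, define the linear form
$$L_{S,v}(x,y)=y(S)-y_v-x(E[S]).$$
The *tree relaxation* $Q$ is the following standard polytope (see [7]):
$$x,y\ge0,\qquad y_s=1,\qquad x(E)=y(V)-1,\qquad L_{S,v}(x,y)\ge0\quad(v\in S\subseteq V).$$
It contains the incidence vector of every tree through $s$. Taking $S=V$ gives $y_v\le1$, and taking $S=\{u,v\}$ gives $x_{uv}\le\min(y_u,y_v)$.

For $t\neq s$, the *path relaxation* $Q_t\subseteq Q$ adds
$$y_t=1,\qquad x(\delta(s))=x(\delta(t))=1,\qquad x(\delta(v))=2y_v\quad(v\ne s,t).$$
It contains the incidence vector of every simple $s$–$t$ path.

Whenever we fix a point of $Q$, we delete all vertices and edges of value zero. The symbols $V$, $E$, $\delta$ and the degree $d(v)$ then refer to the remaining graph, called the *support*.

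### 4.2 Classes

Fix $(x,y)\in Q$. If $L_{S,v}(x,y)=0$, we call $S$ *tight* and $v$ a *leader* of $S$. The leaders of a tight set are exactly its vertices of largest $y$-value. Singletons and $V$ are tight.

Every tight set induces a connected graph. Otherwise we could split it into two parts with no edge between them, and adding the constraints for the two parts would give a strict inequality for the whole set.

**Lemma 1.** *Let $A$ and $B$ be tight, with leaders $u$ and $v$ respectively, and suppose $v\in A$. Then $A\cup B$ is tight with leader $u$, and $A\cap B$ is tight with leader $v$. As linear forms,*
$$L_{A,u}+L_{B,v}=L_{A\cup B,u}+L_{A\cap B,v}.$$

*Proof.* The left side minus the right side is the sum of the variables on edges between $A\setminus B$ and $B\setminus A$. At $(x,y)$ this sum is nonnegative, the left side is zero, and both terms on the right are nonnegative. Hence all of them vanish, and the support has no such edge. ∎

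Call two vertices *equivalent* if they are leaders of a common tight set. By Lemma 1 this is an equivalence relation, and we call its parts *classes*. The value of $y$ is constant on each class. Taking unions in Lemma 1 gives, for each class $K$, a tight set $S_K$ whose set of leaders is exactly $K$.

Since $V$ is tight, $K_0=\{v:y_v=1\}$ is a class. We call the other classes *lower*.

Fix a parameter $h\in\{3,4\}$. A vertex is *crowded* if it lies in $K_0$ and has $d(v)>h$, or lies in a lower class and has $d(v)>3$.

**Definition 2.** A point of $Q$ is *admissible* if
$$\sum_{v\in K}x(\delta(v))=2y(K)\qquad\text{for every lower class }K,\tag{1}$$
$$x(\delta(v))\le 2y_v\qquad\text{for every crowded vertex }v.\tag{2}$$

Every point of $Q_t$ is admissible. Subtracting the equations (1) from $2x(E)=2y(V)-2$ shows that every admissible point satisfies
$$\sum_{v\in K_0}x(\delta(v))=2|K_0|-2.\tag{3}$$

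### 4.3 Degrees of freedom

Fix an admissible point $(x,y)$. We count the directions $(\xi,\eta)\in\mathbb R^E\times\mathbb R^V$ in which it can move. Let $D_0$ be the space of directions such that

- $\eta_s=0$;
- $(\xi,\eta)$ satisfies the equations (1);
- $L_{S,v}(\xi,\eta)=0$ for every tight set $S$ and each of its leaders $v$.

**Lemma 2.** $\dim D_0\ge|E|-|V|+1$.

*Proof.* Let $Z$ be the space of directions that satisfy (1) and in which $\eta$ is constant on each class and zero on $K_0$. Each lower class contributes one variable and one equation, so $\dim Z\ge|E|$.

On $Z$, the form $L_{S,v}$ of a tight set does not depend on the choice of leader, and we denote it by $L_S$. The space $D_0$ is the common kernel of these forms in $Z$. It suffices to show that they have rank at most $|V|-1$.

The leaders of a tight set lie in a single class, its *leading class*. Call a tight set *closed* if it contains every other class that it meets.

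*Step 1: the forms of closed sets span the forms of all tight sets.* Suppose not. Choose a counterexample $S$ whose leaders have the smallest possible value and, subject to that, with $|S|$ as large as possible. Then $S$ meets, but does not contain, some class $K$ other than its leading class. Lemma 1 gives
$$L_S=L_{S\cup S_K}+L_{S\cap S_K}-L_{S_K}.$$
The set $S\cup S_K$ is larger than $S$ and has the same leading value. The other two sets have a smaller leading value. All three forms therefore lie in the span, a contradiction.

*Step 2: closed sets can be uncrossed.* Say that $A$ and $B$ *cross* if $A\cap B$, $A\setminus B$ and $B\setminus A$ are all nonempty. Let $A$ and $B$ be crossing closed sets, and put $I=A\cap B$.

Suppose first that $I$ contains a leader of one of them, say of $B$. By Lemma 1, $A\cup B$ and $I$ are tight, and
$$L_A+L_B=L_{A\cup B}+L_I.$$
Both sets are closed. Indeed, a non-leading class that meets $I$ leads neither $A$ nor $B$, so it lies in both. A non-leading class that meets $A\cup B$ lies in $A$ if it meets $A$. If it misses $A$, it is not the leading class of $B$, so it lies in $B$.

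Suppose instead that $I$ contains no leader of $A$ or $B$. Then $I$ is a union of whole lower classes. Let $u$ and $v$ be leaders of $A$ and $B$, and let $J$ be the set of edges between $I$ and $V\setminus(A\cup B)$. For every $(\xi,\eta)$,
$$L_{A,u}+L_{B,v}-L_{A\setminus B,u}-L_{B\setminus A,v}
=\Big(2\eta(I)-\sum_{z\in I}\xi(\delta(z))\Big)+\xi(J).$$
By (1), the bracket vanishes both at $(x,y)$ and on $Z$. At $(x,y)$ the left side is at most zero, while $x(J)\ge0$. Hence $J$ is empty, and $A\setminus B$ and $B\setminus A$ are tight. They are closed because $I$ is a union of classes. On $Z$ we obtain
$$L_A+L_B=L_{A\setminus B}+L_{B\setminus A}.$$

*Step 3: a laminar family suffices.* Let $\mathcal L$ be a maximal laminar family of closed sets. We use the standard fact that if $A$ crosses $B\in\mathcal L$, then each of $A\cup B$, $A\cap B$, $A\setminus B$ and $B\setminus A$ crosses fewer members of $\mathcal L$ than $A$ does [10]. The reason is that any member crossing one of these four sets also crosses $A$, while $B$ crosses none of them.

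A closed set that crosses no member of $\mathcal L$ belongs to $\mathcal L$. By Step 2 and induction on the number of crossings, the forms of $\mathcal L$ span those of all closed sets. Singletons give the zero form, and a laminar family on $V$ has at most $|V|-1$ other members. ∎

We now account for the degree constraints. Call a crowded vertex *binding* if (2) holds with equality. Let $D$ be the subspace of $D_0$ on which $\xi(\delta(v))-2\eta_v=0$ for every binding $v$. For $U\subseteq V$, let $\rho(U)$ be the rank on $D_0$ of these forms for the binding vertices in $U$.

Define the *defect* of a vertex by
$$\tau(v)=d(v)-x(\delta(v))/y_v.$$
It is nonnegative, and it is zero exactly when every edge at $v$ has value $y_v$. A crowded vertex has defect at least two.

By (1) and (3), $\tau(K)$ is an integer for every class $K$, and $\tau(V)=2(|E|-|V|+1)$. Lemma 2 therefore gives
$$2\dim D\ \ge\ \sum_K\big(\tau(K)-2\rho(K)\big).\tag{4}$$

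**Lemma 3.** *The term of a class $K$ in (4) is zero if $\tau(K)=0$, and is at least one otherwise.*

*Proof.* Let $K$ have $j$ binding vertices, so that $\tau(K)\ge2j\ge2\rho(K)$. The claim is immediate unless $\tau(K)=2j>0$.

In that case every non-binding $v\in K$ has defect zero. For each edge $uv$, the set $\{u,v\}$ is then tight with leader $u$, so $\xi_{uv}=\eta_v$ on $D_0$. Thus the form
$$\xi(\delta(v))-\frac{x(\delta(v))}{y_v}\,\eta_v\tag{5}$$
vanishes on $D_0$ for every non-binding $v\in K$.

The sum of (5) over all $v\in K$ also vanishes on $D_0$. For a lower class this is (1), since $y$ and $\eta$ are constant on $K$. For $K_0$, where $\eta=0$, it follows by subtracting the equations (1) from $2\xi(E)=2\eta(V)$.

Hence the forms of the binding vertices sum to zero, and $\rho(K)\le j-1$. ∎

Let $F$ be the graph on $K_0$ formed by the edges of value one. The constraints of $Q$ imply that $F$ is a forest and that no other edge has both ends in one of its components. Denote these components by $C_1,\dots,C_p$.

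**Lemma 4.** *If $p=1$, then $(x,y)$ is the incidence vector of a tree of maximum degree at most $h$. If $p\ge2$, then $|\delta(C_i)|\ge2$ for all $i$, and*
$$\tau(K_0)=2+\sum_{i=1}^p\big(|\delta(C_i)|-2\big).$$

*Proof.* Since $F$ has $|K_0|-p$ edges, (3) gives
$$\sum_i x(\delta(C_i))=2p-2.\tag{6}$$

If $p=1$, no edge leaves $K_0$. The support is connected, so it equals $F$. By (2), no vertex of this integral point is crowded.

If $p\ge2$, both $C_i$ and its complement contain a vertex of value one. Their constraints give
$$x(\delta(C_i))=x(E)-x(E[C_i])-x(E[V\setminus C_i])\ge1.\tag{7}$$
Every edge of $\delta(C_i)$ has value less than one, so there are at least two. Finally, $\tau(C_i)=|\delta(C_i)|-x(\delta(C_i))$, and the formula follows from (6). ∎

## 5 Algorithms

### 5.1 Rounding by classes

> **Algorithm 1: Rounding by classes**
>
> **Input:** an admissible point, a linear objective $f$, and optionally a constraint $\sum_e w(e)x_e\ge\omega$ that the point satisfies.
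>
> 1. Compute the support, the classes $K$, the sets $S_K$ and the crowded vertices.
> 2. Move to an extreme point that minimises $f$ over $Q$ on this support, subject to:
>    - $L_{S_K,v}=0$ for every class $K$ and every $v\in K$;
>    - $x_e=1$ for every edge that currently has value one;
>    - (1) and (2), for the current lower classes and crowded vertices;
>    - the weight constraint, if present.
> 3. If the support or the classes have changed, return to step 1.
>
> **Output:** the current point.

**Lemma 5.** *Algorithm 1 runs in polynomial time. Its output is admissible, has no larger objective value than its input, and retains every coordinate equal to one. Without the weight constraint, the output has $\dim D=0$. With it, the output satisfies the constraint and has $\dim D\le1$.*

*Proof.* The current point is feasible in step 2, so $f$ does not increase. Since $S_{K_0}$ has the leader $s$, vertices of value one keep that value.

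The equations for $S_K$ ensure that each class either disappears entirely or stays within one class. A new lower class is therefore a union of old lower classes, and (1) is preserved. The support only shrinks and $K_0$ only grows, so no vertex becomes crowded, and (2) is preserved. Every round but the last shrinks the support or merges classes, so there are polynomially many rounds.

The function $S\mapsto y(S)-x(E[S])$ is submodular. Minimising it over sets that contain a given vertex separates over $Q$. Minimising it over sets that contain two given vertices decides whether they are equivalent and provides a witness. Unions of these witnesses give the sets $S_K$. An optimal extreme point can thus be found in polynomial time [9]. The coefficients in step 2 are small integers or input numbers, so bit lengths do not grow from round to round.

In the last round, the support, the classes and the crowded vertices are unchanged. A sufficiently small step in either sense along any direction of $D$ then preserves all constraints of step 2, except possibly the weight constraint. Since the point is extreme, $D=\{0\}$ when that constraint is absent. When it is present, $D$ contains no nonzero direction with $\sum_e w(e)\xi_e=0$, so $\dim D\le1$. ∎

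### 5.2 Three visits

**Theorem 1.** *Let $s\ne t$ lie in the same component of an undirected graph. Let $f$ assign rational costs of arbitrary sign to the edges and vertices. In polynomial time we can find a subcubic tree $T$ that contains $s$ and $t$ and satisfies*
$$f(T)\ \le\ \min_{Q_t}f\ \le\ \min\{f(P):P\text{ is a simple }s\text{–}t\text{ path}\}.$$

*Proof.* Minimise $f$ over $Q_t$, and run Algorithm 1 with $h=3$ and no weight constraint. The output has $\dim D=0$. By (4) and Lemma 3, $\tau(K_0)=0$. Lemma 4 then forces $p=1$, so the output is a subcubic tree. It contains $s$ and $t$ by Lemma 5. ∎

Since Theorem 1 holds for every linear objective, every point of $Q_t$ is a convex combination of subcubic trees through $s$ and $t$.

**Corollary 1.** *In any undirected graph, we can find in polynomial time a subcubic tree with at least as many vertices as a longest path.*

*Proof.* Give every vertex cost $-1$ and every edge cost zero, and try all $s$ and $t$. ∎

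**Corollary 2.** *Suppose $s$ lies on a simple cycle, and let $f$ assign rational costs of arbitrary sign to the edges. In polynomial time we can find a 3-tour $\mathcal T$ with $f(\mathcal T)\le f(\mathcal C)$ for every simple cycle $\mathcal C$ through $s$.*

*Proof.* A vertex $t\ne s$ splits an optimal $\mathcal C$ into two $s$–$t$ paths, one of which costs at most $f(\mathcal C)/2$. Apply Theorem 1 for every $t$, and walk around the best tree found. ∎

For example, $f=c-\mu w$ describes a runner who accepts $\mu$ units of exposure per unit of distance. Corollary 2 serves this runner with no loss, but it does not enforce the weight range.

### 5.3 Six visits

To enforce the range, we carry the weight constraint through the rounding, as Grandoni, Ravi and Singh [8] do for spanning trees. With $h=4$, almost no fractional structure survives. We write $c(x)=\sum_ec(e)x_e$, and likewise $w(x)$.

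**Lemma 6.** *Given a rational point $(x^0,y^0)\in Q_t$ with $w(x^0)\ge\omega$, we can find in polynomial time a forest $M$, a possibly empty subcubic tree $B$, and $\theta\in[0,1]$ such that:*

1. *$M$ has at most two components and maximum degree at most four, and it contains every vertex and edge of value one in $(x^0,y^0)$;*
2. *$M$ and $B$ share no edge, and any common vertex has degree one in $B$ and at most three in $M$;*
3. *$w(M)+\theta w(B)\ge\omega$ and $c(M)+\theta c(B)\le c(x^0)$.*

*Proof.* Run Algorithm 1 with $h=4$, objective $c$ and the weight constraint. The output $(x,y)$ has $\dim D\le1$. If $p=1$, take $M=F$ and let $B$ be empty. Assume from now on that $p\ge2$.

We claim that $|\delta(C_i)|-2-2\rho(C_i)$ is zero if $|\delta(C_i)|=2$, and positive otherwise. A binding vertex of $K_0$ has at least five edges, of total value two. At most one of them lies in $F$, so at least four leave its component. If $C_i$ has $j$ binding vertices, then $|\delta(C_i)|\ge4j$ and $\rho(C_i)\le j$. This proves the claim unless $j=1$ and $|\delta(C_i)|=4$.

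In that case, the edges at the binding vertex $v$ are those of $\delta(C_i)$ and one edge of $F$. Hence $x(\delta(C_i))=1$, and equality in (7) shows that $C_i$ and its complement are both tight. On $D_0$ it follows that $\xi(\delta(C_i))=0$. Also $\xi$ vanishes on $F$, so $\xi(\delta(v))=0=2\eta_v$. Thus $\rho(C_i)=0$, which completes the claim.

Since $\rho(K_0)\le\sum_i\rho(C_i)$, Lemma 4 now shows that the term of $K_0$ in (4) is at least two. The whole sum in (4) is at most two. By the claim and Lemma 3,
$$|\delta(C_i)|=2\ \text{ for all }i,\qquad\tau(K)=0\ \text{ for every lower class }K.$$
No vertex is crowded, because $\tau(K_0)=2$ while a crowded vertex of $K_0$ has defect at least three.

Every edge at a lower vertex $v$ now has value $y_v$, so adjacent lower vertices are equivalent. For a lower class $K$, the set $S_K$ is connected and avoids $K_0$, and therefore $S_K=K$. Tightness gives $|E[K]|=|K|-1$, so $K$ induces a tree. By (1), exactly two edges leave $K$.

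Call a lower class together with all its incident edges a *link*. Also call each fractional edge inside $K_0$ a link. All edges of link $j$ have a common value $\theta_j$.

View the links as edges between the nodes $C_1,\dots,C_p$. The resulting multigraph is connected and 2-regular, so it is a cycle with $p$ links. In particular, each link is a subcubic tree that meets $K_0$ in two leaves. By (6), $\sum_j\theta_j=p-1$.

The set $\{\theta\in[0,1]^p:\sum_j\theta_j=p-1\}$ is a simplex. Minimise the total cost over it, subject to the weight constraint. An optimal extreme point lies on an edge of the simplex, so all but two coordinates equal one. Now optimise these two coordinates over $[0,1]^2$, subject only to the weight constraint. At an optimal extreme point, one of them is integral.

Let $B$ be the link of the other coordinate, and let $\theta$ be its value. Let $M$ consist of $F$ and all links of value one other than $B$. Since $M$ omits one or two links of the cycle, properties 1–3 follow. ∎

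It remains to take a $\theta$-fraction of $B$ and to reconnect the pieces cheaply. For the latter we guess marker vertices along the optimum, an idea of Arora and Karakostas [1] that is also used in [5].

**Theorem 2.** *Let $0<\varepsilon\le1$. Suppose that a weight-feasible simple cycle through $s$ exists, and that*
$$w_{\max}\le\min\{\varepsilon W_1/300,\ (W_2-W_1)/2\}.$$
*Then we can find a weight-feasible 6-tour of cost at most $(1+\varepsilon)\mathrm{OPT}$. The running time is $n^{O(1/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* Put $\omega=W_1/2-w_{\max}$ and $\gamma=\varepsilon/8$. Distances are measured in $G$ with respect to $c$.

*Halving.* Follow an optimal cycle from $s$, and delete the edge on which half its weight is reached. Two edge-disjoint paths from $s$ remain, each of weight at least $\omega$. Let $P$ be the cheaper one, and let $t$ be its other end. Then $c(P)\le\mathrm{OPT}/2$.

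*Guessing.* Walk along $P$, alternately skipping a maximal stretch of cost at most $\varepsilon c(P)/4$ and marking the next edge. At most $4/\varepsilon$ edges are marked. Call their ends, together with $s$ and $t$, the *markers*. Let $R$ be the largest distance between two vertices, possibly equal, that does not exceed $\varepsilon c(P)/4$. Then:

- consecutive markers are joined by a marked edge or are within distance $R$;
- every vertex of $P$ is within distance $R$ of a marker.

We try all $n^{O(1/\varepsilon)}$ choices of the marker sequence, the marked edges and $R$. We discard any choice for which the construction below fails, and return the cheapest tour found. It suffices to analyse the correct choice.

Form $Q_t$ on the vertices within distance $R$ of a marker. Fix the markers and marked edges to value one, and minimise $c(x)$ subject to $w(x)\ge\omega$. The path $P$ is feasible for this program. Lemma 6 therefore gives $M$, $B$ and $\theta$ with
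$$c(M)+\theta c(B)\le c(P),$$
where $M$ contains all markers and marked edges.

*Padding $M$.* The edges of a forest of maximum degree four split into four matchings, one of which has weight at least $w(M)/4$. Order its edges of positive weight by increasing cost per unit weight. Let $N$ be the longest prefix of weight at most $\gamma w(M)$. Then
$$w(N)\ge\gamma w(M)-w_{\max},\qquad c(N)\le4\gamma c(M).$$

*Taking part of $B$.* The closed walk around $B$ uses each edge twice. We claim that it has a possibly empty subwalk $A$ with
$$w(A)\ge(1+\gamma)\theta w(B)-2w_{\max},\qquad c(A)\le(1+\gamma)\theta c(B).$$
If $w(B)=0$, take $A$ empty. Otherwise lay the walk on a circle of circumference $2w(B)$, with each step occupying an arc as long as its weight. Choose a uniformly random window of length $(1+\gamma)\theta w(B)$.

The steps lying wholly inside the window form a subwalk that satisfies the weight bound. Each step is included with probability at most $(1+\gamma)\theta/2$, so some window also satisfies the cost bound. We find $A$ by trying all subwalks.

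Let $X$ be the multigraph $M+N+A$. Its degrees are at most five at vertices only in $M$, at most six at vertices only in $B$, and at most $3+1+2$ at common vertices. Its underlying simple graph has maximum degree at most four. Each edge appears at most twice, and each vertex meets at most three doubled edges.

*Connecting.* The multigraph $X$ has at most three components. While it is disconnected, two of its components are within distance $R$ of each other. Indeed, if the markers are not all in one component, then two consecutive markers lie in different components, and no marked edge joins them. Otherwise some component has no marker, and it contains a vertex within distance $R$ of one.

Take a path of cost at most $R$ between two components. Add to $X$ a subpath that joins two different components and has no interior vertex in $X$. After at most two such additions, $X$ is connected.

At each of the at most four ends of the added paths, delete the second copy of every doubled edge. This preserves connectivity and removes at most twelve edges. These ends now have degree at most $4+2$, so $X$ has maximum degree at most six.

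*Accounting.* We have
$$w(X)\ge(1+\gamma)\omega-15w_{\max}\ge\frac{W_1}{2}+\frac{\varepsilon W_1}{16}-17w_{\max}\ge\frac{W_1}{2},$$
and
$$c(X)\le(1+4\gamma)\,c(P)+2R\le(1+\varepsilon)\,c(P)\le(1+\varepsilon)\,\frac{\mathrm{OPT}}{2}.$$
Observation 1 turns $X$ into the required tour. ∎

## 6 Final remarks

On undirected graphs, one extra unit of degree is enough to match every simple path under a linear objective. When edges are short, six visits per junction are enough to come arbitrarily close to the best simple running route while respecting its distance range. These are worst-case guarantees, and we have not tested the algorithms on road data.

The degree bound in Theorem 1 is optimal unless $\mathcal P=\mathcal{NP}$, but we do not claim the same for the numbers of visits. We do not know whether two visits suffice in Corollary 2, how far six can be lowered in Theorem 2, or what can be achieved when single edges carry a large fraction of the route's weight. It would also be useful to control several pollutants at once, a direction raised in [16].
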